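\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Br}{\mathcal{B}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\nn}{\mathsf{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\title{The Last Iterate of Stochastic Peaceman--Rachford Splitting\\ Attains the Batch Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic scalable Peaceman--Rachford splitting method (SS-PRSM) of Na, Ma and Kolar replaces one subproblem by a single epoch of variance reduced gradient steps. Its non-ergodic convergence rate was left open. We determine this rate for general convex problems when the proximal term makes the quadratic part of the subproblem isotropic, a choice that is available for every constraint matrix. With a constant step size and a constant epoch length, the KKT residual, the objective error and the constraint violation of the last iterate are $o(1/\sqrt K)$, almost surely and in expectation. This is the rate of the batch method with exact subproblems, and its exponent cannot be improved. The result covers the whole range of relaxation factors proposed for SS-PRSM and needs neither strong convexity nor bounded domains. By a second argument we obtain the same rate in expectation for single-loop methods, including SVRG-ADMM, with a step size independent of the epoch length.
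\end{abstract}

\section{Introduction}

This paper is about stochastic splitting methods for the convex program
\begin{equation}\label{prob}
\min_{x\in\X,\ y\in\Y}\ \theta_1(x)+\theta_2(y)\quad\text{s.t.}\quad Ax+By=b,
\qquad \theta_1=\frac1n\sum_{i=1}^n\theta_{1i}.
\end{equation}
Here $\X\subset\R^{n_1}$ and $\Y\subset\R^{n_2}$ are convex, $\theta_{1i}$ is a smooth loss attached to sample $i$, and $\theta_2$ may be nonsmooth. In applications $\theta_2$ usually promotes sparsity or low rank. The last iterate of a splitting method has this structure, and an average of iterates generally does not. This is why non-ergodic guarantees matter.

For batch methods such guarantees are classical. The step lengths of the alternating direction method of multipliers (ADMM) are nonincreasing and square summable \cite{HY}. Its last iterate therefore has error $o(1/\sqrt K)$, and the exponent is tight \cite{DY}. The strictly contractive Peaceman--Rachford splitting method (PRSM) \cite{HLWY} has the same monotonicity. Gu, Jiang and Han \cite{GJH} added proximal terms and a second relaxation factor $\gamma$. Their non-ergodic result requires $\gamma\le1$.

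For the stochastic versions, the theory is ergodic. Stochastic ADMM \cite{OHTG} and stochastic PRSM \cite{NH} have ergodic rate $O(1/\sqrt K)$. Variance reduction \cite{JZ} improves this to $O(1/K)$ in SCAS-ADMM \cite{ZLZ} and SVRG-ADMM \cite{ZK}. Na, Ma and Kolar \cite{NMK} brought variance reduction to PRSM, and named the non-ergodic rate of their method, SS-PRSM, as an open problem. The order $1/\sqrt K$ is quoted in \cite{FCL,NMK} as the non-ergodic rate of variance reduced ADMM, but we know of no proof of the upper bound.

The closest earlier results change either the method or the question. Non-ergodic $O(1/K)$ rates are known for different algorithms, which use extrapolation \cite{FCL} or anchoring \cite{JY,YLHLT}. For unaccelerated inexact splitting, the last-iterate bounds of \cite{DY,LFP} assume that the subproblem errors decay at a prescribed summable rate. Adona and Gon\c calves \cite{AG} allow relative errors in PRSM, but add a correction step and bound the best iterate. A fixed number of deterministic inner steps is known to give convergence for linear subproblems \cite{BS}, or under strong convexity \cite{LXY}.

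Our contributions are the following.
\begin{itemize}
\item For SS-PRSM with an isotropic subproblem and a fixed inner budget, we prove that $\E\sup_K K\Res(w^K)$ is finite, where $\Res$ is the squared KKT residual, and that $K\Res(w^K)\to0$ almost surely. The constant in the bound does not depend on the sample size, the smoothness constant or the epoch length.
\item We prove the ergodic $O(1/K)$ rate for the same constant parameters. The decaying schedule in \cite{NMK} does not give this rate; see Section~\ref{sec:alg}.
\item We prove $\E\Res(w^K)=o(1/K)$ for single-loop variance reduced PRSM, which contains SVRG-ADMM. No isotropy is needed here.
\item We show that the exponent is optimal for both methods.
\end{itemize}

Section~\ref{sec:back} recalls the iteration schemes, and Section~\ref{sec:alg} describes SS-PRSM. Section~\ref{sec:conv} states the results, Section~\ref{sec:ex} gives examples and the lower bound, and Section~\ref{sec:con} concludes. The proofs are in the supplementary materials.

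{\bf Notations.}
\begin{itemize}
\item $\|v\|_S^2=v^TSv$. The projection onto $\X$ is $\Pi_\X$, and its normal cone is $\mathcal N_\X$. The functions $f_1,f_2$ equal $\theta_1,\theta_2$ on $\X,\Y$ and $+\infty$ elsewhere.
\item $w=(x,y,\lambda)$, $r(w)=Ax+By-b$ and $r^k=r(w^k)$. For any sequence, $\Delta a^k=a^k-a^{k-1}$. We set $w^{-1}=w^0$.
\item $\Br(x,u)=\theta_1(x)-\theta_1(u)-\ip{\nabla\theta_1(u)}{x-u}$.
\end{itemize}

\section{Background}\label{sec:back}

Fix $\beta>0$ and symmetric matrices $S,T\succeq0$. Let
\[
L_\beta(x,y,\lambda)=f_1(x)+f_2(y)-\ip{\lambda}{Ax+By-b}+\tfrac\beta2\|Ax+By-b\|^2 .
\]
Every method below starts from $w^0$ with $x^0\in\X$. At step $k\ge1$ it computes some $x^k\in\X$ and then sets
\begin{equation}\label{outer}
\begin{aligned}
\lambda^{k-1/2}&=\lambda^{k-1}-\alpha\beta(Ax^k+By^{k-1}-b),\\
y^k&\in\arg\min_y\ L_\beta(x^k,y,\lambda^{k-1/2})+\tfrac12\|y-y^{k-1}\|_T^2,\\
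\lambda^k&=\lambda^{k-1/2}-\gamma\beta(Ax^k+By^k-b).
\end{aligned}
\end{equation}
The batch method of \cite{GJH} takes for $x^k$ the exact solution of
\begin{equation}\label{sub}
\min_x\ L_\beta(x,y^{k-1},\lambda^{k-1})+\tfrac12\|x-x^{k-1}\|_S^2 .
\end{equation}

One stochastic alternative is to linearize $\theta_1$ in \eqref{sub} with the SVRG estimator \cite{JZ}
\[
\nabla_i(x;\tilde x)=\nabla\theta_{1i}(x)-\nabla\theta_{1i}(\tilde x)+\nabla\theta_1(\tilde x).
\]
This gives Algorithm~\ref{alg:single}. For $sM<k\le(s+1)M$, its snapshot is the average over the previous epoch $I_k=\{(s-1)M+1,\dots,sM\}$, where $x^i=x^0$ for $i\le0$. The choice $(\alpha,\gamma,T)=(1,0,0)$ is, after shifting the index of $y$, the general convex version of SVRG-ADMM \cite{ZK} with mini-batches of size one.

\begin{algorithm}[h]
\caption{Single-loop SVRG-PRSM (step $k$)}\label{alg:single}
\begin{algorithmic}[1]
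\State Set $\tilde x=\frac1M\sum_{i\in I_k}x^i$ and draw $i_k$ uniformly from $\{1,\dots,n\}$;
\State Let $x^k$ solve \eqref{sub} with $\theta_1(x)$ replaced by $\ip{\nabla_{i_k}(x^{k-1};\tilde x)}{x}$;
\State Update $y^k$ and $\lambda^k$ by \eqref{outer}.
\end{algorithmic}
\end{algorithm}

The batch proof of the non-ergodic rate compares the trajectory with its own shift by one step. In a stochastic method the two use different samples, and the step lengths need not decrease. Knowing that the error is a small multiple of the step length does not rescue this argument, since it still allows growth by a constant factor at every step.

\section{SS-PRSM with a Fixed Inner Budget}\label{sec:alg}

SS-PRSM instead runs one SVRG epoch on \eqref{sub}. We choose the proximal matrix so that
\begin{equation}\label{iso}
S+\beta A^TA=hI,\qquad h>\beta\|A\|^2 .
\end{equation}
This is possible for every $A$, and it holds in all the experiments of \cite{NMK}. Subproblem \eqref{sub} then becomes
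\begin{equation}\label{sub2}
\min_u\ f_1(u)+\ip{\ell^k}{u}+\tfrac h2\|u-x^{k-1}\|^2,\qquad \ell^k=-A^T(\lambda^{k-1}-\beta r^{k-1}),
\end{equation}
so the inner steps need no product with $A$. Algorithm~\ref{alg:ss} is Algorithm~3 of \cite{NMK} with constant $\eta$ and $M$. We have added a projection, which does nothing when $\X=\R^{n_1}$.

\begin{algorithm}[h]
\caption{SS-PRSM (step $k$)}\label{alg:ss}
\begin{algorithmic}[1]
\State Set $p_0=x^{k-1}$ and compute $\nabla\theta_1(p_0)$;
\For{$t=0,\dots,M-2$}
\State Draw $i$ uniformly from $\{1,\dots,n\}$;
\State $p_{t+1}=\Pi_\X\big(p_t-\eta[\nabla_i(p_t;p_0)+\ell^k+h(p_t-p_0)]\big)$;
\EndFor
\State Set $x^k=\frac1M\sum_{t=0}^{M-1}p_t$ and update $y^k$ and $\lambda^k$ by \eqref{outer}.
\end{algorithmic}
\end{algorithm}

The schedule in \cite{NMK} has $\eta_kM_k=(k+1)^{-2}$, and it has to be changed. The ergodic bound there contains the average of $1/(\eta_kM_k)$, which grows with $K$. The iterates can in fact stall. For $n=1$, $\theta_1(x)=x^2/2$, $A=0$, $S=1$ and $\eta_k\le1/2$, an epoch multiplies $x$ by at least $1-\eta_kM_k/2$, and the product of these factors is positive.

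\section{Convergence Analysis}\label{sec:conv}

All samples are drawn independently. We assume the following.

\noindent\textbf{A1} Each $\theta_{1i}$ is convex on $\R^{n_1}$ with $\nu$-Lipschitz gradient. The set $\X$ is closed and convex, and $f_2$ is closed, proper and convex.

\noindent\textbf{A2} There is a KKT point $w^*$, that is, $A^T\lambda^*\in\partial f_1(x^*)$, $B^T\lambda^*\in\partial f_2(y^*)$ and $r(w^*)=0$. The minimum in \eqref{outer} is attained, and $y^k$ is chosen by a fixed rule.

\noindent\textbf{A3} For some $h>0$ and $\chi\ge1$, we have $S\succeq(h/\chi)I$ and $S+\beta A^TA\preceq hI$. The relaxation factors satisfy
\[
0\le\alpha<1,\quad 0<\gamma<\tfrac12\Big(1-\alpha+\sqrt{(1+\alpha)^2+4(1-\alpha^2)}\Big),
\qquad\text{or}\qquad \alpha=1,\quad 0\le\gamma<1 .
\]
The first range is that of \cite{GJH,NMK}. The second contains SVRG-ADMM. Unlike \cite{NMK}, we ask for convex components but allow $\X$ to be unbounded.

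Let $L=\nu+h$, and fix $L'>0$ with $L'\ge\|T+\beta B^TB\|$. Our criteria are the squared KKT residual and the Lagrangian gap:
\begin{align*}
\Res(w)&=\beta\|r(w)\|^2+L\big\|x-\Pi_\X\big(x-\tfrac1L(\nabla\theta_1(x)-A^T\lambda)\big)\big\|^2+\tfrac1{L'}\dist(B^T\lambda,\partial f_2(y))^2,\\
\gap(w)&=f_1(x)+f_2(y)-f_1(x^*)-f_2(y^*)-\ip{\lambda^*}{r(w)}.
\end{align*}
The absolute objective error is at most $\gap(w)+\|\lambda^*\|\|r(w)\|$. Put
\[
\gap_1(x)=f_1(x)-f_1(x^*)-\ip{A^T\lambda^*}{x-x^*},
\]
so that $0\le\Br(x,x^*)\le\gap_1(x)\le\gap(w)$. Distances and the initial error are measured by
\[
N(w)=h\|x\|^2+\|y\|_T^2+\beta\|By\|^2+\tfrac1\beta\|\lambda\|^2,\qquad
\En_m=N(w^0-w^*)+m\gap_1(x^0).
\]
\emph{Throughout, $C$ denotes positive constants that depend only on $\alpha$, $\gamma$ and $\chi$.}

Two lemmas describe one epoch of Algorithm~\ref{alg:ss}. Let $z^k$ be the exact solution of \eqref{sub2}, and let $G^k=-\ell^k-h(z^k-x^{k-1})\in\partial f_1(z^k)$. Define
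\begin{gather*}
D_k(u)=f_1(u)-f_1(z^k)-\ip{G^k}{u-z^k}\ge0,\qquad d_k=D_k(x^{k-1}),\\
\rho=\frac2{\eta hM}+4\eta(\nu+h),\qquad \varphi=1-\frac1M\sum_{t=0}^{M-1}(1-\eta h)^t,\qquad
\delta^k=\Delta x^k-\varphi(z^k-x^{k-1}).
\end{gather*}
Write $\E_{k-1}$ for expectation given the first $k-1$ steps.

\begin{lemma}\label{lem1}
Assume A1, \eqref{iso} and $\rho\le1/4$. Then $\eps_k:=D_k(x^k)+h\|\delta^k\|^2$ satisfies $\E_{k-1}\eps_k\le\rho\, d_k$.
\end{lemma}

The usual SVRG estimate \cite{JZ,XZ} has the full suboptimality $d_k+\frac h2\|x^{k-1}-z^k\|^2$ on the right. Lemma~\ref{lem1} removes the second term, at the price of a fixed under-relaxation $\varphi$. The error now depends only on how far $f_1$ is from being affine along the step. The proof compares the inner iterates with a point that moves along the segment from $x^{k-1}$ to $z^k$. This is where \eqref{iso} is essential.

\begin{lemma}\label{lem2}
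Under the same assumptions, let $g^k=G^k-(h/\varphi)\delta^k$. For every $u\in\X$,
\[
\E_{k-1}\big[f_1(x^k)-f_1(u)-\ip{g^k}{x^k-u}\big]\le4\rho\, d_k+3\rho h\,\E_{k-1}\|\Delta x^k\|^2 .
\]
\end{lemma}

\begin{theorem}\label{thm1}
Assume A1--A3 and \eqref{iso}, and run Algorithm~\ref{alg:ss} with $\rho\le1/(200\chi)$. Then
\[
\E\Big[\sup_{K\ge1}K\Res(w^K)\Big]\le C\En_1,\qquad \E\gap(w^K)\le\frac{C\En_1}{\sqrt K}.
\]
Both $K\Res(w^K)$ and $\sqrt K\gap(w^K)$ tend to zero almost surely and in expectation. The average $\bar w^K=\frac1K\sum_{k=1}^Kw^k$ satisfies
\[
\E\gap(\bar w^K)\le\frac{C\En_1}{K},\qquad \beta\,\E\|r(\bar w^K)\|^2\le\frac{C\En_1}{K^2}.
\]
If $T+\beta B^TB\succ0$, then $w^k$ converges almost surely to a KKT point.
\end{theorem}

For fixed $\chi$, the condition on $\rho$ allows $\eta$ of order $1/(\nu+h)$ and $M$ of order $1+\nu/h$, whatever the target accuracy. With $h=\max\{2\beta\|A\|^2,\nu/n\}$ and $\chi=2$, each step costs $O(n)$ component gradients. By Markov's inequality, $\Res(w^K)\le C\En_1/(pK)$ holds for all $K$ at once with probability at least $1-p$. We have not optimized the numerical constants.

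Here is the idea of the proof. When the trajectory is compared with its shift, the monotonicity of $\partial f_1$ leaves a slack that the batch proof discards. Up to the errors $\eps_k$, this slack is at least $d_k$, and by Lemma~\ref{lem1} it pays for those errors. To reach $\gamma>1$ we compare with all earlier iterates, using geometric weights. Such weights are a form of Zames--Falb multiplier \cite{ZF}, a tool brought to optimization in \cite{LRP}.

\begin{theorem}\label{thm2}
Assume A1--A3 with $h/\chi\ge256\nu$, and run Algorithm~\ref{alg:single} with any $M\ge1$. Then
\[
\E\Res(w^K)\le\frac{CM^2\En_M}{K},\qquad \E\gap(w^K)\le\frac{CM\En_M}{\sqrt K}.
\]
Moreover $\E\Res(w^K)=o(1/K)$ and $\E\gap(w^K)=o(1/\sqrt K)$.
\end{theorem}

For this theorem we compare the trajectory with an independent copy that branches off at an intermediate time, in the spirit of Kru\v zkov's doubling of variables \cite{Kr}. The cross terms of the noise then vanish, and the slack between the two copies pays for its variance.

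\section{Examples}\label{sec:ex}

\subsection{Sparse learning}

Lasso, group Lasso and sparse logistic regression have the form \eqref{prob} with $A=I$, $B=-I$ and $b=0$. Any $S=sI$ with $s>0$ satisfies \eqref{iso}, with $h=s+\beta$ and $\chi=1+\beta/s$. For graph-guided and total variation penalties, $A$ is a difference matrix and one takes $S=hI-\beta A^TA$. In each case, if $T$ is a multiple of the identity, $y^K$ is the output of a thresholding step. Theorem~\ref{thm1} thus applies to the sparse iterate itself.

\subsection{A worst-case instance}

As in the batch example of \cite{DY}, the slowest instances are slow rotations.

\begin{theorem}\label{thm3}
Fix $\alpha,\gamma$ as in A3 and $\beta,h>0$. Consider Algorithm~\ref{alg:single}, or Algorithm~\ref{alg:ss} with $\rho\le1/4$. For every $K\ge1$ there is an instance with zero objective that satisfies A1--A3 and \eqref{iso} with $\chi=2$, and a starting point, such that
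\[
\Res(w^K)\ge\beta\|r^K\|^2\ge\frac{\En_M}{CK}=\frac{\En_1}{CK}>0 .
\]
\end{theorem}

So the residual bound of Theorem~\ref{thm1} is sharp up to its constant. The order $1/\sqrt K$ is also sharp for the criterion of \cite{NMK}, which is the objective error plus a multiple of $\|r\|$.

\section{Conclusion}\label{sec:con}

One SVRG epoch of fixed length per iteration is enough for SS-PRSM to keep both the ergodic and the non-ergodic rate of exact PRSM. Single-loop variance reduced methods keep the non-ergodic rate as well.

Two questions remain. First, Theorem~\ref{thm1} uses \eqref{iso}. Any other $S\succ0$ reduces to this case by a change of variables if the inner steps are taken in the metric $S+\beta A^TA$, but we do not settle the case of Euclidean inner steps without isotropy. Second, we do not know the best dependence on $M$ in Theorem~\ref{thm2}.

\newpage
\appendix
\section{Supplementary Materials}

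Each iterate takes finitely many values, so every expectation over a finite horizon is finite. We use a standard consequence of A1 (see \cite{JZ,XZ}):
\begin{equation}\label{coco}
\frac1n\sum_{i=1}^n\|\nabla\theta_{1i}(x)-\nabla\theta_{1i}(u)\|^2\le2\nu\,\Br(x,u)\qquad\text{for all }x,u.
\end{equation}

\subsection*{$\bullet$ Proof of Lemma~\ref{lem1}}

Condition on the past and drop the index $k$. Write $x=x^{k-1}$, $x^+=x^k$ and $q=1-\eta h$. The definition of $\rho$ gives
\[
q\ge1-\rho/4,\qquad q-2\nu\eta\ge1/2,\qquad 1-\rho/2\le\varphi\le1 .
\]
We have $G=\nabla\theta_1(z)+\nn$ with $\nn\in\mathcal N_\X(z)$. On $\X$, therefore, $D=\psi+\sigma$, where $\psi(u)=\Br(u,z)\ge0$ and $\sigma(u)=-\ip{\nn}{u-z}\ge0$.

For the analysis, run one extra inner step to define $p_M$. There are $\nn_{t+1}\in\mathcal N_\X(p_{t+1})$ such that
\[
p_{t+1}-z=q(p_t-z)-\eta(v_t+\nn_{t+1}-\nn),\qquad v_t=\nabla_i(p_t;x)-\nabla\theta_1(z).
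\]
The conditional mean of $v_t$ is $\nabla\psi(p_t)$. Also, $v_t$ equals $\nabla\theta_{1i}(p_t)-\nabla\theta_{1i}(z)$ minus the centered version of $\nabla\theta_{1i}(x)-\nabla\theta_{1i}(z)$. So \eqref{coco} gives $\E\|v_t\|^2\le4\nu(\E\psi(p_t)+\psi(x))$.

Let $p_t^\circ=z+q^t(x-z)\in\X$ and $\delta_t=p_t-p_t^\circ$. Both $o_t=\delta_t$ and $o_t=p_t-z$ satisfy
\[
o_{t+1}+\eta(\nn_{t+1}-\nn)=qo_t-\eta v_t .
\]
Squaring, we obtain for both choices
\begin{equation}\label{basic}
\E\big[\|o_{t+1}\|^2-q^2\|o_t\|^2+2\eta\ip{\nn_{t+1}-\nn}{o_{t+1}}+2q\eta\ip{\nabla\psi(p_t)}{o_t}\big]\le4\nu\eta^2\big(\E\psi(p_t)+\psi(x)\big).
\end{equation}
Take $o_t=\delta_t$. By convexity, and since $p_{t+1}^\circ\in\X$,
\[
\ip{\nabla\psi(p_t)}{\delta_t}\ge\psi(p_t)-\psi(p^\circ_t)\ge\psi(p_t)-q^t\psi(x),\qquad
\ip{\nn_{t+1}-\nn}{\delta_{t+1}}\ge\sigma(p_{t+1})-q^{t+1}\sigma(x).
\]
Sum \eqref{basic} over $0\le t<M$ and add the inequality $2\eta\sigma(p_0)\le2\eta D(x)$. Using $\delta_0=0$, $1-q^2\ge\eta h$ and $q-2\nu\eta\ge1/2$, we get
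\begin{equation}\label{avg}
\eta\sum_{t<M}\E\big[h\|\delta_t\|^2+D(p_t)\big]\le\Big(\frac{2\eta}{1-q}+4\nu\eta^2M\Big)D(x)\le\eta M\rho D(x).
\end{equation}
Finally $x^+=\frac1M\sum_{t<M}p_t$ and $\delta=\frac1M\sum_{t<M}\delta_t$. Jensen's inequality proves the lemma. \qed

\subsection*{$\bullet$ Proof of Lemma~\ref{lem2}}

Keep the notation above and put $e=(h/\varphi)\delta$. Then
\begin{equation}\label{split}
f_1(x^+)-f_1(u)-\ip{g}{x^+-u}=D(x^+)-D(u)+\ip{e}{z-u}+\ip{e}{x^+-z}.
\end{equation}
Solving the recursion for $\delta_t$ gives
\[
e=-\sum_{t<M}\omega_t(v_t+\nn_{t+1}-\nn),\qquad \omega_t=\frac{1-q^{M-1-t}}{\varphi M}\in\Big[0,\frac1{\varphi M}\Big],\qquad\sum_{t<M}\omega_t=1 .
\]
Let $a_t=\ip{\nabla\psi(p_t)}{p_t-z}+\ip{\nn_{t+1}-\nn}{p_{t+1}-z}$. Both of its terms are nonnegative. We have $\ip{\nabla\psi(p_t)}{u-p_t}\le\psi(u)$ and $\ip{\nn_{t+1}-\nn}{u-p_{t+1}}\le\sigma(u)$. Hence
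\[
\E\ip{e}{z-u}\le D(u)+\sum_{t<M}\omega_t\E a_t .
\]
Summing \eqref{basic} with $o_t=p_t-z$ and using \eqref{avg} gives
\[
2q\eta\sum_{t<M}\E a_t\le\|x-z\|^2+4\nu\eta^2M(1+\rho)D(x).
\]
Since $2q\varphi\ge1+\rho$, it follows that
\[
\E\ip{e}{z-u}\le D(u)+\tfrac\rho2h\|x-z\|^2+\rho D(x).
\]
Next, $x^+-z=\delta+(1-\varphi)(x-z)$ and $\varphi(z-x)=x^+-x-\delta$. With $1-\varphi\le\rho/2\le1/8$, these give
\[
\ip{e}{x^+-z}\le2h\|\delta\|^2+\tfrac\rho2h\|x-z\|^2,\qquad \|x-z\|^2\le3\|x^+-x\|^2+3\|\delta\|^2 .
\]
So the mean of \eqref{split} is at most $\E[D(x^+)+3h\|\delta\|^2]+\rho D(x)+3\rho h\E\|x^+-x\|^2$. Now apply Lemma~\ref{lem1}. \qed

\subsection*{$\bullet$ Three lemmas on the outer iteration}

A \emph{run} is a sequence that obeys \eqref{outer}, with arbitrary $x^k\in\X$. The constant sequence $w^*$ is a run. Let $P$ be a symmetric matrix with $(h/\chi)I\preceq P\preceq2hI$. For a run, define
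\begin{gather*}
\tilde\lambda^k=\lambda^{k-1}-\beta(r^k-B\Delta y^k),\qquad g^k=A^T\tilde\lambda^k-P\Delta x^k,\\
\zeta^k=B^T(\lambda^k-(1-\gamma)\beta r^k)-T\Delta y^k,\qquad N_k=N(w^k-w^*),\qquad R_k=N(\Delta w^k).
\end{gather*}
For Algorithm~\ref{alg:single} we take $P=S$. For Algorithm~\ref{alg:ss} we take $P=(h/\varphi)I-\beta A^TA$. In that case $g^k=-\ell^k-(h/\varphi)\Delta x^k$, which is the vector in Lemma~\ref{lem2}. For $k\ge1$, \eqref{outer} gives
\begin{equation}\label{rel}
\zeta^k\in\partial f_2(y^k),\qquad \Delta\lambda^k=-(\alpha+\gamma)\beta r^k+\alpha\beta B\Delta y^k .
\end{equation}
In particular $\beta\|r^k\|^2\le CR_k$.

Put $\tau_0=(1-\gamma)^2/(1+\alpha)$ if $\alpha<1$, and $\tau_0=0$ if $\alpha=1$. The range in A3 implies $\tau_0<2-\alpha-\gamma$. Set
\[
c=\frac{1-\alpha}{1+\alpha}\in[0,1],\qquad \kappa=\frac{2-\alpha-\gamma-\tau_0}2>0,\qquad \tau=\tau_0+\kappa .
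\]
Take two runs $w,w'$ and indices $k,j\ge0$. With $(x,y,\lambda)=w^k-w'^j$, define
\begin{align*}
Q(k,j)&=\|y\|_T^2+(1-\alpha)\beta\|By\|^2+\frac{\|\lambda-\alpha\beta By\|^2}{(\alpha+\gamma)\beta}+\tau\beta\|Ax+By\|^2+c\|\Delta y^k-\Delta y'^j\|_T^2,\\
s(k,j)&=\ip{\zeta^k-\zeta'^j}{y^k-y'^j}.
\end{align*}
For $k,j\ge1$ let $t(k,j)=\ip{\Delta\zeta^k-\Delta\zeta'^j}{\Delta y^k-\Delta y'^j}$. From $\beta A^TA\preceq hI$, $By=(Ax+By)-Ax$ and Cauchy--Schwarz,
\begin{equation}\label{equiv}
\begin{aligned}
N(w^k-w'^j)&\le C\big(\|x^k-x'^j\|_P^2+Q(k,j)\big),\\
Q(k,j)+|s(k,j)|&\le C\big(N(w^k-w'^j)+R_k+R'_j\big).
\end{aligned}
\end{equation}
Monotonicity of $\partial f_2$ gives $s(k,j)\ge0$ for $k,j\ge1$. For $k,j\ge2$ it also gives
\begin{equation}\label{four}
t(k,j)\ge s(k,j)+s(k-1,j-1)-s(k,j-1)-s(k-1,j),
\end{equation}
because the two sides differ by $\ip{\Delta\zeta^k}{\Delta y^k}+\ip{\Delta\zeta'^j}{\Delta y'^j}$.

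The next lemma is the computation of \cite[Lemmas 3.2 and 3.3]{GJH}, carried out for a difference of two runs.

\begin{lemma}\label{energy}
For $k,j\ge1$,
\begin{multline*}
Q(k,j)+2\ip{\tilde\lambda^k-\tilde\lambda'^j}{A(x^k-x'^j)}+2s(k,j)+2c\,t(k,j)\\
\le Q(k-1,j-1)-\|\Delta y^k-\Delta y'^j\|_T^2-\kappa\beta\big(\|r^k-r'^j\|^2+\|r^{k-1}-r'^{j-1}\|^2\big).
\end{multline*}
\end{lemma}

\begin{proof}
Letters without an index denote differences at $(k,j)$, and a superscript $-$ denotes differences at $(k-1,j-1)$. Put $p=B\Delta y$ and $m=\lambda-\alpha\beta By$. Then $r=Ax+By$ and $m=m^--(\alpha+\gamma)\beta r$. Substituting the definitions and \eqref{rel},
\begin{align*}
\ip{\tilde\lambda}{Ax}+s&=\ip{m^--\beta r+(1-\alpha)\beta p}{r}-(1-\alpha)\beta\ip{p}{By}-\ip{T\Delta y}{y},\\
t&=\beta\ip{\alpha p-(1+\alpha)r+(1-\gamma)r^-}{p}-\ip{T(\Delta y-\Delta y^-)}{\Delta y}.
\end{align*}
Let $Q_0$ be the sum of the first three terms of $Q$. Twice the first line equals
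\[
Q_0^--Q_0-\|\Delta y\|_T^2-\beta\big[(1-\alpha)\|p\|^2+(2-\alpha-\gamma)\|r\|^2-2(1-\alpha)\ip{p}{r}\big].
\]
Add $2c$ times the second line. The terms in $\ip pr$ cancel, and the added $T$-term is at most $c\|\Delta y^-\|_T^2-c\|\Delta y\|_T^2$. The remaining terms in $p$ are
\[
\beta\big[-c(1-\alpha)\|p\|^2+2c(1-\gamma)\ip{r^-}{p}\big]\le\tau_0\beta\|r^-\|^2 .
\]
The claim follows from $\tau_0=\tau-\kappa$ and $2-\alpha-\gamma=\tau+\kappa$.
\end{proof}

\begin{lemma}\label{fejer}
Let $\Xi_k=2\big(f_1(x^k)-f_1(x^*)-\ip{g^k}{x^k-x^*}\big)-\frac12\|\Delta x^k\|_P^2$. Let $W_k=\|x^k-x^*\|_P^2+Q(k,k)$, where the second run is $w^*$. Then $W_k\le W_{k-1}+\Xi_k$ for $k\ge2$, and for $K\ge1$,
\[
\frac1C\Big(N_K+\sum_{k=1}^KR_k\Big)+2\sum_{k=1}^K\gap(w^k)\le CN_0+\sum_{k=1}^K\Xi_k .
\]
\end{lemma}

\begin{proof}
By convexity, $s(k,k)\ge\gap(w^k)-\gap_1(x^k)$. By the definition of $g^k$,
\[
2\ip{\tilde\lambda^k-\lambda^*}{A(x^k-x^*)}=2\gap_1(x^k)-\Xi_k+\|x^k-x^*\|_P^2-\|x^{k-1}-x^*\|_P^2+\tfrac12\|\Delta x^k\|_P^2 .
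\]
From \eqref{rel} and $B\Delta y^k=r^k-r^{k-1}-A\Delta x^k$,
\[
R_k\le C\big(\|\Delta x^k\|_P^2+\|\Delta y^k\|_T^2+\beta\|r^k\|^2+\beta\|r^{k-1}\|^2\big).
\]
Lemma~\ref{energy} therefore gives
\[
W_k+2\gap(w^k)+R_k/C+2c\ip{\Delta\zeta^k}{\Delta y^k}\le W_{k-1}+\Xi_k .
\]
The inner product is nonnegative for $k\ge2$. For $k=1$, with $\zeta^*=B^T\lambda^*$, it equals
\[
s(1,1)-\ip{\zeta^1-\zeta^*}{y^0-y^*}-\ip{\zeta^0-\zeta^*}{\Delta y^1}\ge-C\big(N_0+\sqrt{N_0R_1}\big).
\]
Absorb the square root by Young's inequality, sum over $k$, and use \eqref{equiv}.
\end{proof}

\begin{lemma}\label{acc}
Let $k\ge1$ and $G\in\partial f_1(z)$. Suppose that
$\eps\ge f_1(x^k)-f_1(z)-\ip{G}{x^k-z}+\|G-g^k\|^2/h$. Then
\[
\Res(w^k)\le C(R_k+\eps),\qquad \gap(w^k)\le\eps+C\sqrt{N_k(R_k+\eps)} .
\]
\end{lemma}

\begin{proof}
The definitions give $\|G-A^T\lambda^k\|^2\le Ch(R_k+\eps)$ and $\|\zeta^k-B^T\lambda^k\|^2\le CL'R_k$. The latter bound and \eqref{rel} handle the first and third terms of $\Res$.

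For the second term, write $G=\nabla\theta_1(z)+\nn$ with $\nn\in\mathcal N_\X(z)$. Both $\Br(x^k,z)$ and $\ip{\nn}{z-x^k}$ lie in $[0,\eps]$. The point $u=\Pi_\X(x^k+\nn/L)$ satisfies $L\|u-x^k\|^2\le\ip{\nn}{u-x^k}\le\eps$. By \eqref{coco},
\[
\|A^T\lambda^k-\nabla\theta_1(x^k)-\nn\|^2\le CL(R_k+\eps).
\]
Nonexpansiveness of $\Pi_\X$ now bounds the second term.

Finally, by convexity,
\[
\gap(w^k)\le\eps+\ip{G-A^T\lambda^k}{x^k-x^*}+\ip{\zeta^k-B^T\lambda^k}{y^k-y^*}+\ip{\lambda^k-\lambda^*}{r^k}.
\]
Substitute $\zeta^k-B^T\lambda^k=-(1-\gamma)\beta B^Tr^k-T\Delta y^k$ and apply Cauchy--Schwarz.
\end{proof}

\subsection*{$\bullet$ Proof of Theorem~\ref{thm1}}

\emph{Step 1: comparing the run with its own past.} Take $w'=w$. Put $e^k=(h/\varphi)\delta^k$, so that $\|e^k\|_{P^{-1}}^2\le2\chi h\|\delta^k\|^2$. We move these errors into an auxiliary sequence:
\[
\hat x^k=x^k-P^{-1}\sum_{i=1}^ke^i,\qquad V(k,j)=\|\hat x^k-\hat x^j\|_P^2+Q(k,j).
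\]
Then $A^T\tilde\lambda^k=G^k+P\Delta\hat x^k$. For $k>j\ge1$ write $X=x^k-x^j$, $U=\hat x^k-\hat x^j$ and $U^-=\hat x^{k-1}-\hat x^{j-1}$. We have
\begin{equation}\label{XU}
2\ip{P(U-U^-)}{X}\ge\|U\|_P^2-\|U^-\|_P^2-\|X-U\|_P^2,\qquad
\|X-U\|_P^2\le2\chi(k-j)\sum_{i=j+1}^kh\|\delta^i\|^2 .
\end{equation}
Moreover,
\[
\ip{G^k-G^j}{X}=D_k(x^j)+D_j(x^k)-D_k(x^k)-D_j(x^j).
\]
Lemma~\ref{energy} thus yields
\begin{equation}\label{pair}
V(k,j)+2D_k(x^j)+2s(k,j)+2c\,t(k,j)\le V(k-1,j-1)+2\chi(k-j)\sum_{i=j}^k\eps_i .
\end{equation}

\emph{Step 2: summing over the lags.} Define
\[
\Psi_k=\sum_{j=1}^{k-1}2^{j-k}V(k,j),\qquad \bar s_k=\sum_{j=1}^{k-1}2^{j-k}s(k,j),\qquad Z_k=4\chi\sum_{l=1}^{k-1}l2^{-l}\sum_{i=k-l}^k\eps_i ,
\]
where empty sums are zero. For $k\ge3$, \eqref{four} and $0\le c\le1$ give
\[
\sum_{j=2}^{k-1}2^{j-k}\big(s(k,j)+c\,t(k,j)\big)\ge(1+c)\big(\bar s_k-2^{1-k}s(k,1)\big)+c\bar s_{k-1}-2c\bar s_k-\tfrac c2\bar s_{k-1}\ge-2^{2-k}s(k,1).
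\]
For $k\ge2$, \eqref{equiv} and \eqref{XU} give
\[
V(k,1)+4s(k,1)\le4\chi(k-1)\sum_{i=1}^k\eps_i+C(N_k+N_{k-1}+N_1+N_0).
\]
Multiply \eqref{pair} by $2^{j-k}$ and sum over $2\le j<k$. Of the nonnegative terms $D_k(x^j)$, keep only $j=k-1$. The result is
\begin{equation}\label{lyap}
\Psi_k+d_k\le\Psi_{k-1}+Z_k+F_k,\qquad F_k=C2^{-k}(N_k+N_{k-1}+N_1+N_0)+\mathbf 1_{\{k\le2\}}d_k .
\end{equation}
This also holds for $k=1,2$, since $\Psi_1=0$ and $\Psi_2=V(2,1)/2$.

For given $i$ and $l$, the term $\eps_i$ occurs in $Z_k$ for at most $l+1$ values of $k$, and these satisfy $k\le i(l+1)$. We have $\sum_ll(l+1)2^{-l}=8$ and $\sum_ll(l+1)^22^{-l}=40$. So Lemma~\ref{lem1} and $\rho\chi\le1/200$ give
\begin{equation}\label{Z}
\sum_{k\le K}\E Z_k\le\frac12\sum_{k\le K}\E d_k,\qquad \sum_{k\le K}k\,\E Z_k\le\frac45\sum_{k\le K}k\,\E d_k .
\end{equation}

\emph{Step 3: stability.} Lemma~\ref{lem2} and $6\rho\le1/(2\chi)$ give $\E_{k-1}\Xi_k\le8\rho d_k$. Let $u_K=\En_1+\sum_{k=1}^K\E d_k$. By Lemma~\ref{fejer},
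\begin{equation}\label{stab0}
\E N_K+\sum_{k=1}^K\E[R_k+\gap(w^k)]\le Cu_K .
\end{equation}
The definition of $G^k$ shows that
\begin{align*}
d_k&=\gap_1(x^{k-1})-\gap_1(z^k)+\ip{\ell^k+A^T\lambda^*}{x^{k-1}-z^k}-h\|x^{k-1}-z^k\|^2\\
&\le\gap_1(x^{k-1})+\|\ell^k+A^T\lambda^*\|^2/(4h)\le\gap_1(x^{k-1})+CN_{k-1}.
\end{align*}
Together with \eqref{stab0}, this gives $u_k\le Cu_{k-1}$, and hence $\E F_k\le C2^{-k}u_{k-1}$. Summing \eqref{lyap} and using \eqref{Z},
\[
u_K\le\En_1+2\sum_{k=1}^K\E F_k\le\En_1+C\sum_{k=1}^K2^{-k}u_{k-1}.
\]
By induction, $u_K\le\En_1\prod_{k\le K}(1+C2^{-k})$, which is bounded. Therefore
\begin{equation}\label{stab}
\sup_k\E N_k+\sum_{k\ge1}\E\big[R_k+\gap(w^k)+d_k+\eps_k+kF_k\big]\le C\En_1 .
\end{equation}

\emph{Step 4: the last iterate.} By \eqref{equiv} and \eqref{XU},
\begin{equation}\label{PsiR}
V(k,j)\le C(k-j)\sum_{i=j}^k(R_i+\eps_i),\qquad R_k\le C(\Psi_k+\eps_k)\quad(k\ge2).
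\end{equation}
The first bound and \eqref{stab} give $\sum_k\E\Psi_k\le C\En_1$. Multiplying \eqref{lyap} by $k$,
\begin{equation}\label{klyap}
k\Psi_k+kd_k\le(k-1)\Psi_{k-1}+\Psi_{k-1}+kZ_k+kF_k .
\end{equation}
Sum over $k\le K$, take expectations, use the second bound in \eqref{Z}, and let $K\to\infty$. This gives $\sum_kk\,\E d_k\le C\En_1$. Hence the random variable
\[
\Lambda=R_1+\sum_{k\ge1}\big(\Psi_{k-1}+kZ_k+kF_k+k\eps_k\big)
\]
satisfies $\E\Lambda\le C\En_1$. By \eqref{klyap}, $\sup_kk\Psi_k\le\Lambda$.

When $\Lambda<\infty$, the positive increments of $k\Psi_k$ are summable, so $k\Psi_k$ converges. Its limit is zero because $\sum_k\Psi_k<\infty$. By \eqref{PsiR}, the sequence $k(R_k+\eps_k)$ is bounded by $C\Lambda$ and tends to zero almost surely. By dominated convergence it also tends to zero in expectation.

Now apply Lemma~\ref{acc} with $(z,G,\eps)=(z^k,G^k,2\eps_k)$. This proves the claims on $\Res(w^K)$. With Cauchy--Schwarz and \eqref{stab}, it also proves those on $\E\gap(w^K)$.

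\emph{Step 5: the remaining claims.} For $k\ge2$ we have $\E_{k-1}W_k\le W_{k-1}+8\rho d_k$. So $W_k+8\rho\,\E_k\sum_{i>k}d_i$ is a nonnegative supermartingale. Its second term is also one, and has mean tending to zero. Thus $W_k$ converges almost surely, and $N_k$ is almost surely bounded. Lemma~\ref{acc} then gives $\sqrt K\gap(w^K)\to0$ almost surely.

The bound on $\gap(\bar w^K)$ follows from \eqref{stab} by convexity. Summing \eqref{rel} gives $\beta K^2\|r(\bar w^K)\|^2\le C(N_K+N_0)$, which proves the bound on $r(\bar w^K)$.

Finally let $T+\beta B^TB\succ0$. We follow the usual quasi-Fej\'er argument \cite{CP}. The quantity $W_k-c\|\Delta y^k\|_T^2$ is the squared distance from $w^k$ to $w^*$ in a fixed norm, and it converges almost surely. This holds simultaneously for a countable dense set of KKT points, and hence for all of them. Every cluster point of the bounded sequence $w^k$ is a KKT point, because $\Res(w^k)\to0$ and $\partial f_2$ has a closed graph. The distance to such a cluster point converges, so its limit is zero. \qed

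\subsection*{$\bullet$ Proof of Theorem~\ref{thm2}}

Here $P=S\succeq\mu I$ with $\mu=h/\chi\ge256\nu$. Let $\xi_k=\nabla_{i_k}(x^{k-1};\tilde x)-\nabla\theta_1(x^{k-1})$ and $v_k=\E\|\xi_k\|^2$. The optimality condition for $x^k$ is
\[
g^k=\nabla\theta_1(x^{k-1})+\xi_k+\nn^k,\qquad \nn^k\in\mathcal N_\X(x^k).
\]
By \eqref{coco} and the convexity of $\Br(\cdot,u)$, the following holds for all $u$ simultaneously:
\begin{equation}\label{var}
\E_{k-1}\|\xi_k\|^2\le\frac1n\sum_{i=1}^n\|\nabla\theta_{1i}(x^{k-1})-\nabla\theta_{1i}(\tilde x)\|^2\le4\nu\Br(x^{k-1},u)+\frac{4\nu}M\sum_{i\in I_k}\Br(x^i,u).
\end{equation}

\emph{Step 1: stability.} This is the usual argument; compare \cite{ZK}. Smoothness and convexity give
\[
\Xi_k\le(\nu-\tfrac\mu2)\|\Delta x^k\|^2-2\ip{\xi_k}{x^k-x^*}\le\tfrac4\mu\|\xi_k\|^2-2\ip{\xi_k}{x^{k-1}-x^*},
\]
so $\E\Xi_k\le4v_k/\mu$. Taking $u=x^*$ in \eqref{var},
\[
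\sum_{k=1}^Kv_k\le8\nu\sum_{k=1}^K\E\gap(w^k)+4\nu(M+1)\gap_1(x^0).
\]
Lemma~\ref{fejer} now gives
\begin{equation}\label{stab2}
\sup_k\E N_k+\sum_{k\ge1}\big(\E R_k+\E\gap(w^k)+v_k/\mu\big)\le C\En_M .
\end{equation}

\emph{Step 2: an independent copy.} Fix $J\ge1$. Let $w'$ be a second run of the algorithm that uses the same samples up to step $J$ and independent samples afterwards. For $k,j\ge J$, define
\[
\mathsf V(k,j)=\E\big[\|x^k-x'^j\|_S^2+Q(k,j)\big],\quad \mathsf s(k,j)=\E s(k,j),\quad \mathsf b(k,j)=\E\big[\Br(x^k,x'^j)+\Br(x'^j,x^k)\big].
\]
These are nonnegative, symmetric in $(k,j)$, and zero at $(J,J)$.

Let $k,j>J$. Put $X=x^k-x'^j$, $X^-=x^{k-1}-x'^{j-1}$ and
\[
\Omega=\nabla\theta_1(x^{k-1})-\nabla\theta_1(x'^{j-1})+\xi_k-\xi'_j .
\]
By monotonicity of the normal cone,
\begin{align*}
2\ip{\tilde\lambda^k-\tilde\lambda'^j}{AX}&\ge2\ip{\Omega}{X}+\|X\|_S^2-\|X^-\|_S^2+\mu\|X-X^-\|^2\\
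&\ge2\ip{\Omega}{X^-}-\|\Omega\|^2/\mu+\|X\|_S^2-\|X^-\|_S^2 .
\end{align*}
Given the first $k-1$ samples of $w$ and the first $j-1$ samples of $w'$, the vectors $\xi_k$ and $\xi'_j$ are independent and centered. Hence $\E\ip{\Omega}{X^-}=\mathsf b(k-1,j-1)$. By \eqref{coco}, $\E\|\Omega\|^2\le\nu\mathsf b(k-1,j-1)+v_k+v_j$. Lemma~\ref{energy} gives
\begin{equation}\label{pair2}
\mathsf V(k,j)+\mathsf b(k-1,j-1)+2\mathsf s(k,j)+2c\,\E t(k,j)\le\mathsf V(k-1,j-1)+(v_k+v_j)/\mu .
\end{equation}

\emph{Step 3: summing over a square.} Let $\vartheta=1-1/(4M)\ge3/4$. Then $\sum_{l\in\mathbb Z}\vartheta^{|l|}\le8M$, $\vartheta^{2M}\ge1/2$ and $\vartheta^{3M}\ge1/4$. For $K>J$, insert \eqref{four} into \eqref{pair2}, multiply by $\vartheta^{|k-j|}$, and sum over $J<k,j\le K$.

The terms $\mathsf V$ telescope along diagonals. For $J<k,j\le K$, the total coefficient of $\mathsf s(k,j)$, divided by $2\vartheta^{|k-j|}$, is at least $1+2c-2c/\vartheta$ if $k,j<K$, and at least $1+c-c/\vartheta$ otherwise. Both numbers are positive. Only the terms $\mathsf s$ with an index equal to $J$ can have negative coefficients. Write
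\[
U_K=\sum_{j=J+1}^K\vartheta^{K-j}\mathsf V(K,j),\qquad \Sigma=\sum_{J\le k,j<K}\vartheta^{|k-j|}\mathsf b(k,j).
\]
We obtain
\begin{equation}\label{square}
U_K+\Sigma\le\sum_{l\ge1}\big(2\vartheta^l\mathsf V(J+l,J)+4\vartheta^{l-1}\mathsf s(J+l,J)\big)+\frac{16M}\mu\sum_{k=J+1}^Kv_k .
\end{equation}

Suppose $J+2M\le k\le K$. Then $I_k\subset[k-2M+1,k-1]\subset[J,K-1]$. Take $u=x'^j$ in \eqref{var} and average over $j\in I_k$:
\[
v_k\le\frac{4\nu}M\sum_{j\in I_k}\mathsf b(k-1,j)+\frac{4\nu}{M^2}\sum_{i,j\in I_k}\mathsf b(i,j).
\]
Each epoch equals $I_k$ for at most $M$ values of $k$, and every pair above has weight at least $1/2$ in $\Sigma$. So these $v_k$ sum to at most $16\nu\Sigma/M$. Their contribution to \eqref{square} is at most $256\nu\Sigma/\mu\le\Sigma$.

The two runs agree up to step $J$. So \eqref{equiv} gives $\mathsf V(J+l,J)+\mathsf s(J+l,J)\le Cl\sum_{i=J}^{J+l}\E R_i$. We conclude that for every $K>J$,
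\[
U_K\le H_J:=C\sum_{l\ge1}l\vartheta^l\sum_{i=J}^{J+l}\E R_i+\frac{16M}\mu\sum_{J<k<J+2M}v_k .
\]
By \eqref{stab2}, $\sum_{J\ge1}H_J\le CM^3\En_M$.

\emph{Step 4: choosing the branching time.} Let $K\ge8M$ and $K/4\le J\le K/2$. For $i,i'\in[K-2M,K]$ and $j\in[K-3M,K-2M)$, the triangle inequality through $w'^j$ and \eqref{equiv} give
\[
\E N(w^i-w^{i'})\le C\big(\mathsf V(i,j)+\mathsf V(i',j)\big).
\]
Averaging over $j$ bounds the left side by $C(U_i+U_{i'})/M\le CH_J/M$. The left side does not depend on $J$, so we may average over $J$ too. Since $v_K\le\nu^2\max_{i\in I_K}\E\|x^{K-1}-x^i\|^2$ and $\nu\le h$, this yields
\[
\E R_K+\frac{v_K}h\le\frac C{MK}\sum_{J\ge K/4}H_J .
\]
The right side is $o(1/K)$ and is at most $CM^2\En_M/K$. Together with \eqref{stab2}, we get for all $K\ge1$
\[
\E R_K+v_K/h\le C\En_M\min\{1,M^2/K\}.
\]
Apply Lemma~\ref{acc} with $z=x^K$, $G=\nabla\theta_1(x^K)+\nn^K$ and $\eps=2R_K+2\|\xi_K\|^2/h$. Taking expectations, and using Cauchy--Schwarz and \eqref{stab2} for the gap, proves the theorem. \qed

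\subsection*{$\bullet$ Proof of Theorem~\ref{thm3}}

Take $\X=\R$, $\Y=\{0\}$, $\theta_{1i}=\theta_2=0$, $B=0$, $b=0$ and $y^0=0$. Let $A=a$ with $\beta a^2=h/(2K)$, and let $S=h-\beta a^2\ge h/2$. Then $w^*=0$ and $\En_M=\En_1=N_0$. Both algorithms reduce to the linear recursion
\[
x^k=x^{k-1}+\frac{\varphi a}h(\lambda^{k-1}-\beta ax^{k-1}),\qquad \lambda^k=\lambda^{k-1}-(\alpha+\gamma)\beta ax^k ,
\]
where $\varphi=1$ for Algorithm~\ref{alg:single}.

One step has determinant $1-\varphi/(2K)$, so the $K$-step map has determinant at least $1/2$. Here $g^k=0$ and $\Xi_k\le0$. By Lemma~\ref{fejer}, the larger singular value of the $K$-step map in the norm $\sqrt N$ is at most $C$. The smaller one is therefore at least $1/(2C)$.

Choose the starting point that this map sends to $(x^K,\lambda^K)=(h^{-1/2},0)$. Then $0<N_0\le C$ and $\beta\|r^K\|^2=1/(2K)$. \qed

\end{document}
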